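# The Complexity of Tuning Block Step Sizes in Primal-Dual Methods for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual methods can be accelerated greatly by giving each block of variables its own step size. We determine how much of this gain an adaptive method can recover. Suppose that some stable block step sizes give a bilinear saddle-point problem an error bound with constant $\kappa$, and that each primal and each dual step is known only up to a factor $\omega$. For $\kappa\ge C\log^2(2\omega)$, we show that every randomized algorithm needs about $\kappa\sqrt\omega$ parallel rounds of proximal evaluations in the worst case. This holds even if the coupling matrix is known and polynomially many processors are available. The hard instances are sums of norms of polynomial dimension, with vector-valued dual blocks. For the smallest such $\kappa$, suitable fixed steps solve them in polylogarithmically many iterations. We also give a method that matches the lower bound up to logarithmic factors, provided the error bound holds on a sufficiently large ball. With different primal and dual ranges, the complexity is $\kappa\sqrt{\min\{\omega_x,\omega_y\}}$ up to logarithms. Thus the steps of either player can be learned at logarithmic cost, but those of both players cannot.

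**AMS subject classifications:** 49M27, 65K10, 90C25, 90C60

**Key words:** Adaptive step sizes, Parallel primal-dual method, Saddle-point problem, Diagonal preconditioning, Lower bound.

## 1. Introduction

We consider the saddle-point problem

$$\min_x\max_y\ \Psi(x,y)=g(x)+y^TAx-f^*(y),\qquad g(x)=\sum_i g_i(x_i),\quad f^*(y)=\sum_j f_j^*(y_j).\tag{1.1}$$

The $x_i$ and $y_j$ are blocks of variables, and the $g_i$ and $f_j^*$ are proper, closed and convex. A primal-dual method evaluates their proximal maps with step sizes $\tau_i$ and $\sigma_j$. Its speed depends heavily on these steps. Chambolle and Pock [2] asked how to handle an operator of unknown norm and how to adapt automatically to the regularity of the objective. Earlier work on choosing steps includes the following.

- Zhang [1] updates $x$ and $y$ in parallel, adds a correction, and tunes two scalar steps from the residuals. Residual balancing [4], line search [5] and auto-conditioning [6] also work with scalar steps.
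- Pock and Chambolle [3] compute stable diagonal steps from the entries of $A$, and such metrics can also be learned from training data [13]. These approaches give no comparison with the best steps for the given instance.
- Ene, Nguyen and Vladu [8] adapt coordinatewise steps for variational inequalities, with bounds in terms of the $\ell_\infty$ diameter of the domain. For smooth strongly convex minimization, one can compete with the best diagonal preconditioner up to a square root of the dimension [9], or asymptotically [10].
- For given steps, restarts yield $O(\kappa\log(1/\varepsilon))$ iterations on sharp problems with condition number $\kappa$ [7]. The lower bounds in [7, 11, 12] concern a metric known to the algorithm.

The aim behind [1] is a method that runs as if its primal and dual steps had been tuned. We ask whether this can be achieved when every block has its own step. Suppose that good steps exist, that they give an error bound with constant $\kappa$, and that they are known up to factors $\omega_x$ (primal) and $\omega_y$ (dual). Using the smallest candidate steps gives the constant $\kappa\max\{\omega_x,\omega_y\}$. Put $\omega=\min\{\omega_x,\omega_y\}$. Our contributions are as follows.

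- **A lower bound (Theorem 4.1).** If $\kappa\ge C\log^2(2\omega)$, every randomized algorithm needs $\kappa\sqrt\omega$ rounds, up to logarithms, on some instance of polynomial dimension with vector dual blocks. The algorithm may know $A$ and compute with it freely. The bound therefore covers every step-size rule, as well as adaptive-penalty ADMM based on the same proximal maps.
- **A separation (Corollary 4.1).** On these instances the parallel iteration of [1], with the right fixed block steps, can need only $O(\log^4\omega)$ iterations per digit. Every algorithm that is not given those steps needs order $\sqrt\omega/\log\omega$ rounds.
- **A matching method (Theorem 3.1).** Given $\kappa$ and a bound on the initial distance, and assuming the error bound on a sufficiently large ball, $\kappa\sqrt\omega\log(1/\varepsilon)$ rounds suffice up to logarithmic factors. The larger of the two ranges enters this count only through its logarithm.

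Section 2 defines the problem class and the algorithm. Section 3 proves its convergence rate. Section 4 proves the lower bound and can be read directly after Section 2.1. Section 5 concludes.

## 2. The problem class and the algorithm

### 2.1. The problem class

Let $z=(x,y)$ have dimension $N$, let $Z^*\neq\emptyset$ be the set of saddle points, and put

$$\mathcal T(z)=\big(\partial g(x)+A^Ty,\ \partial f^*(y)-Ax\big).$$

The letters $c$ and $C$, without subscripts, denote positive absolute constants.

**Definition 2.1.** Let $\kappa,\omega_x,\omega_y,\varrho\ge1$. An instance of $\mathcal P(\kappa,\omega_x,\omega_y,\varrho)$ consists of a problem (1.1), known data $z^0,R,\tau^0,\sigma^0$, and *hidden* block steps

$$\tau_i\in[\tau_i^0,\omega_x\tau_i^0],\qquad \sigma_j\in[\sigma_j^0,\omega_y\sigma_j^0].$$

With $H=\operatorname{diag}(\tau^{-1},\sigma^{-1})$, the following must hold.

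1. (Stability) $\|\operatorname{diag}(\sigma)^{1/2}A\operatorname{diag}(\tau)^{1/2}\|\le1$.
2. (Initial distance) $\operatorname{dist}_H(z^0,Z^*)\le R$.
3. (Error bound) $\operatorname{dist}_H(z,Z^*)\le\kappa\|\rho\|_{H^{-1}}$ whenever $\rho\in\mathcal T(z)$ and $\|z-z^0\|_H\le\varrho R$.

An algorithm knows $A$ and the class parameters. In one *round* it evaluates the proximal map of every $g_i$ and $f_j^*$, at points and with steps of its choice. Unless stated otherwise, there is one evaluation per block per round. The goal is a point $z$ with $\operatorname{dist}_H(z,Z^*)\le\varepsilon R$.

**Remark 2.1.** Suppose $\varrho\ge4$ and the hidden steps are revealed. Rescale so that $H=I$ and $\|A\|\le1$, and run the prediction-correction iteration [1, (2.1), (3.1)] with frozen unit steps. By [1, Lemmas 3.1 and 3.3], the predictor $\tilde z^k$ has a residual of norm at most $\sqrt2\|z^k-\tilde z^k\|$, and

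$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\tfrac12\|z^k-\tilde z^k\|^2\qquad\text{for all } z^*\in Z^*.$$

All these points lie within $4R$ of $z^0$. The error bound gives $\operatorname{dist}(z^k,Z^*)\le3\kappa\|z^k-\tilde z^k\|$. Hence $O(\kappa^2\log(1/\varepsilon))$ iterations suffice.

### 2.2. The algorithm

The algorithm fixes the dual steps and learns the primal ones. We state it for the *normalized problem*

$$z^0=0,\qquad H=\operatorname{diag}(1/\tau^*,I),\qquad 1\le\tau_i^*\le\Omega,\tag{2.1}$$

where $\tau^*$ is hidden and $\Omega\ge2$ is a power of two. Theorem 3.1 reduces the general case to this one.

Let $A_i$ be the columns of block $i$, and put $Q(\tau)=\sum_i\tau_iA_iA_i^T$. Stability means $Q(\tau^*)\preceq I$, so also $AA^T\preceq I$. Call $\tau$ *admissible* if its entries lie in $[1,\Omega]$ and $Q(\tau)\preceq2I$. We use the parameters

$$\begin{gathered}B=2+\ln\Omega,\qquad c_0=\frac{R^2}{2kNB\Omega},\qquad \Gamma=34k^3\Omega^3NB,\qquad G=(2+\log_2N)(1+\log_2\Gamma),\\ K=768\,GB,\qquad K_1=1+2K\log_2\Omega,\qquad \eta=\frac1{16BK_1}.\end{gathered}$$

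Here $k$ is the least integer with $k\ge160\kappa/\eta^2$. Since $1/\eta$ grows only logarithmically in $k$, we have $1/\eta=O(\mathcal L^5)$ and $k=O(\kappa\mathcal L^{10})$, where $\mathcal L=\log(2N\kappa\Omega)$.

Each block carries a price $c_i$ and pays $c_i\varphi(\tau_i)$ for its step, where $\varphi(s)=s(1+\ln s)$. On $[1,\Omega]$ we have $s\le\varphi(s)\le Bs$ and $2\le\varphi'(s)\le B$. The subroutine SCREEN, defined in Lemma 3.2, selects blocks whose steps must stop growing.

**Algorithm 2.1** (one epoch).

1. Set $y^{-1}=y^0=0$, $\theta=0$, and $c_i=c_0$ for all $i$.
2. For $t=1,\dots,k$:

   (a) *Prediction.* Put $\hat y^t=2y^{t-1}-y^{t-2}$ and add $\hat y^t$ to $\theta$. Define
   $$\xi_i(s)=\arg\min_{v}\Big\{tg_i(v)+\theta^TA_iv+\frac{\|v\|^2}{2s}\Big\},\qquad h_i(s)=\frac{\|\xi_i(s)\|^2}{2s^2\varphi'(s)}.$$

   (b) *Screening.* Let $S$ be the set of all primal blocks. For $s=1,2,4,\dots,\Omega/2$:
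   - Delete from $S$ every $i$ with $h_i(s)<c_i$.
   - Compute $V=\mathrm{SCREEN}(S,s,w)$, where $w_i=h_i(s)-c_i+c_0$.
   - *Lock* each $i\in V$: set $\tau_i^t=s$ and $c_i=h_i(s)$, and delete $i$ from $S$.

   (c) *Remaining steps.* For each unlocked $i$, set $\tau_i^t=1$ if $h_i(1)\le c_i$, and otherwise $\tau_i^t=\Omega$ if $h_i(\Omega)\ge c_i$. If neither holds, find by bisection $\tau_i^t$ with $c_i\le h_i(\tau_i^t)\le c_i+c_0$, and set $c_i=h_i(\tau_i^t)$.

   (d) *Update.* Put $x_i^t=\xi_i(\tau_i^t)$ and $y^t=\operatorname{prox}_{\eta f^*}(y^{t-1}+\eta Ax^t)$.
3. Return the average $\bar z=(\bar x,\bar y)$ of the points $(x^t,y^t)$.

Each $\xi_i(s)$ is one proximal evaluation. The primal update is dual averaging [14] with an optimistic prediction [15]. It uses the variational representation of a regularizer by quadratics, see [16].

## 3. Convergence analysis

By standard properties of proximal maps, $\|\xi_i(s)\|$ is nondecreasing and $\|\xi_i(s)\|/s$ is nonincreasing in $s$. Therefore

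$$h_i(s')\le h_i(s)\le(s'/s)^3h_i(s')\qquad\text{for }1\le s\le s'.\tag{3.1}$$

After step (c), every block satisfies

$$\big(h_i(\tau_i^t)-c_i\big)(s-\tau_i^t)\le0\qquad\text{for all } s\in[1,\Omega].\tag{3.2}$$

**Lemma 3.1.** *Let $F_i(v,s)=tg_i(v)+\theta^TA_iv+\|v\|^2/(2s)+c_i\varphi(s)$. If (3.2) holds, then for all $v$ and all $s\in[1,\Omega]$,*

$$F_i(v,s)-F_i(x_i^t,\tau_i^t)\ge\frac{\|v-x_i^t\|^2}{8B(s+\tau_i^t)}.$$

*Proof.* Write $\tau=\tau_i^t$, $a=x_i^t/\tau$ and $e=\|a\|^2/2-c_i\varphi'(\tau)$. The vector $-a$ is a subgradient at $x_i^t$ of the first two terms of $F_i$. Also $\varphi''\ge1/(s+\tau)$ between $s$ and $\tau$. So the left side is at least $E_1+E_2+E_3$, where

$$E_1=\frac{\|v-sa\|^2}{2s},\qquad E_2=(\tau-s)e,\qquad E_3=\frac{c_i(s-\tau)^2}{2(s+\tau)}.$$

By (3.2), $E_2=|\tau-s||e|$. Since $\|a\|^2\le2c_iB+2|e|$,

$$\frac{\|v-\tau a\|^2}{s+\tau}\le\frac{2\|v-sa\|^2+2(s-\tau)^2\|a\|^2}{s+\tau}\le4E_1+4E_2+8BE_3.\qquad\square$$

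The next proof uses the trace-power potential familiar from packing semidefinite programs [17].

**Lemma 3.2** (SCREEN). *Given $S$, $s\in[1,\Omega]$ and weights $w_i\in[c_0,\Gamma c_0]$, one can find $V\subseteq S$ such that*

$$s\sum_{i\in S\setminus V}A_iA_i^T\preceq2KI,\qquad B\sum_{i\in V}w_i\tau_i\le s\sum_{i\in V}w_i\quad\text{for every admissible }\tau.\tag{3.3}$$

*No proximal evaluation is needed. With failure probability $\delta$, it can be done with $\operatorname{poly}(\mathcal L)\log(2/\delta)$ products by $A$ and $A^T$.*

*Proof.* Let $p$ be the least odd integer with $p\ge\max\{3,\ln2N\}$. For the current $S$, put

$$Q=s\sum_{i\in S}A_iA_i^T,\qquad \pi_i=s\operatorname{tr}(A_i^TQ^{p-1}A_i)\quad(i\in S).$$

Then $\sum\pi_i=\operatorname{tr}Q^p$. Compute estimates $\hat\pi_i\in[\pi_i/2,2\pi_i]$. If $\sum\hat\pi_i\le K^p$, stop; in this case $\|Q\|\le2K$. Otherwise $\operatorname{tr}Q^p\ge K^p/2$, and Hölder's inequality gives

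$$\operatorname{tr}Q^{p-1}\le N^{1/p}(\operatorname{tr}Q^p)^{1-1/p}\le3\operatorname{tr}Q^p/K.$$

Ignore the blocks with $\hat\pi_i<\sum\hat\pi/(2N)$. Divide the others into at most $G$ classes, so that within a class both $\hat\pi_i$ and $w_i$ vary by at most a factor two. The class $U$ of largest $\hat\pi$-mass satisfies $\sum_U\pi_i\ge\operatorname{tr}Q^p/(8G)$. For admissible $\tau$,

$$\sum_{i\in U}\pi_i\frac{\tau_i}s\le\operatorname{tr}\big(Q^{p-1}Q(\tau)\big)\le2\operatorname{tr}Q^{p-1}\le\frac{48G}K\sum_{i\in U}\pi_i.$$

On $U$, the $\pi_i$ vary by at most a factor $8$ and the $w_i$ by at most a factor $2$. So the $w$-weighted mean of $\tau_i/s$ over $U$ is at most $768G/K=1/B$. Move $U$ from $S$ to $V$ and repeat. Summing over the moved classes gives the second inequality in (3.3).

Let $Q'\preceq Q$ be the next matrix, and let $v$ be a unit eigenvector of $Q'$ with eigenvalue $\lambda$. Jensen's inequality gives $v^TQ^{p-1}v\ge\lambda^{p-1}$. Hence

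$$\operatorname{tr}Q'^p\le\operatorname{tr}(Q'Q^{p-1})=\operatorname{tr}Q^p-\sum_U\pi_i\le\Big(1-\frac1{8G}\Big)\operatorname{tr}Q^p.$$

Initially $\operatorname{tr}Q^p\le N\Omega^p$, so there are $\operatorname{poly}(\mathcal L)$ repetitions.

The $\pi_i$ can be computed exactly from $A$. Alternatively, the mean of $O(\log(1/\delta'))$ Gaussian quadratic forms estimates the trace of a positive semidefinite matrix within a factor two, with probability $1-\delta'$ [18]. Apply this to $s\|A_i^TQ^{(p-1)/2}\gamma\|^2$, using the same Gaussian vectors $\gamma$ for all $i$, and take a union bound. $\square$

Write $\|u\|_{1/\tau}^2=\sum_i\|u_i\|^2/\tau_i$. Fix $z^*=(x^*,y^*)\in Z^*$ with $\|z^*\|_H\le R$.

**Lemma 3.3.** *Algorithm 2.1 is well defined and uses $O(\mathcal L)$ rounds per iteration. We have $Q(\tau^t)\preceq K_1I$ for all $t$. For $T\le k$, all $u\in\operatorname{dom}g$, $v\in\operatorname{dom}f^*$ and all admissible $\tau$,*

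$$\sum_{t=1}^T\big[\Psi(x^t,v)-\Psi(u,y^t)\big]+\frac{\|v-y^T\|^2}{2\eta}+\frac1{16B}\sum_i\frac{\|u_i-x_i^T\|^2}{\tau_i+\tau_i^T}\le\frac{\|u\|_{1/\tau}^2}2+\frac{\|v\|^2}{2\eta}+R^2.\tag{3.4}$$

*In (3.4), a superscript $T$ on an iterate is the iteration index.*

*Proof.* We use induction on $T$. Taking $(u,v,\tau)=(x^*,y^*,\tau^*)$ in (3.4), with $t$ in place of $T$, gives

$$\|y^t-y^*\|^2\le2R^2,\qquad\sum_i\frac{\|x_i^t-x_i^*\|^2}{\tau_i^t+\tau_i^*}\le\frac{16BR^2}\eta.\tag{3.5}$$

So we may assume (3.5) for $1\le t<T$.

*The iteration is well defined.* For $t\le T$ we have $\|\hat y^t-y^*\|\le6R$. Since $x_i^*=\operatorname{prox}_{stg_i}(x_i^*-stA_i^Ty^*)$, nonexpansiveness gives

$$\|\xi_i(s)\|\le2\|x_i^*\|+6skR\le8sk\Omega R.$$

Thus $h_i\le16k^2\Omega^2R^2$, and all weights and prices lie in $[c_0,\Gamma c_0]$. Lemma 3.2 applies. By (3.1), bisection on $\ln s$ ends after $O(\mathcal L)$ evaluations.

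*Stability.* Let $S_s$ be the set $S$ after level $s$ of step (b). By (3.1), block $i$ belongs to $S_s$ for every level $s<\tau_i^t$. Also $\tau_i^t$ is at most one plus the sum of these levels. Hence

$$Q(\tau^t)\preceq AA^T+\sum_s s\sum_{i\in S_s}A_iA_i^T\preceq K_1I.$$

*Prices.* Let $\Delta_i^t\ge0$ be the increase of $c_i$ in iteration $t$. For a set $V$ locked at level $s$, we have $w_i=\Delta_i^t+c_0$, and (3.3) gives

$$\sum_V\Delta_i^t\big(\varphi(\tau_i)-\varphi(s)\big)\le\sum_V\Delta_i^t(B\tau_i-s)\le c_0s|V|.$$

Unlocked blocks have $\Delta_i^t\le c_0$. Therefore

$$\sum_ic_0\varphi(\tau_i)+\sum_{t\le T}\sum_i\Delta_i^t\big(\varphi(\tau_i)-\varphi(\tau_i^t)\big)\le(k+1)Nc_0B\Omega\le R^2.\tag{3.6}$$

*Primal estimate.* Put $\ell_t(x)=g(x)+\langle\hat y^t,Ax\rangle$. Let $\Phi_t=\sum_iF_i$, with the prices at the end of iteration $t$. By Lemma 3.1, $(x^t,\tau^t)$ minimizes $\Phi_t$. This includes $t=0$, with $x^0=0$ and all steps equal to one.

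For this proof only, set $(x^{T+1},\tau^{T+1})=(u,\tau)$. For $1\le t\le T+1$, put

$$D_t=\Phi_{t-1}(x^t,\tau^t)-\Phi_{t-1}(x^{t-1},\tau^{t-1}).$$

Lemma 3.1 and the bound $Q(\tau^t+\tau^{t-1})\preceq2K_1I$ give

$$D_t\ge\frac1{8B}\sum_i\frac{\|x_i^t-x_i^{t-1}\|^2}{\tau_i^t+\tau_i^{t-1}}\ge\eta\|A(x^t-x^{t-1})\|^2.\tag{3.7}$$

For $t\le T$,

$$\min\Phi_t-\min\Phi_{t-1}=\ell_t(x^t)+D_t+\sum_i\Delta_i^t\varphi(\tau_i^t).$$

Also $\Phi_T(u,\tau)=\min\Phi_T+D_{T+1}$ and $\min\Phi_0\ge0$. Summing and using (3.6), we obtain

$$\sum_{t=1}^T\big[\ell_t(x^t)-\ell_t(u)\big]+\sum_{t=1}^{T+1}D_t\le\tfrac12\|u\|_{1/\tau}^2+R^2.\tag{3.8}$$

*Dual estimate.* Put $e^t=y^t-y^{t-1}$, so that $y^t-\hat y^t=e^t-e^{t-1}$ and $e^0=0$. The dual update gives

$$\Psi(x^t,v)-\Psi(x^t,y^t)\le\frac{\|v-y^{t-1}\|^2-\|v-y^t\|^2-\|e^t\|^2}{2\eta}.$$

Moreover,

$$\Psi(x^t,y^t)-\Psi(u,y^t)=\ell_t(x^t)-\ell_t(u)+\langle e^t-e^{t-1},A(x^t-u)\rangle.$$

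By summation by parts and (3.7), the last inner products sum to

$$-\sum_{t=1}^T\langle e^t,A(x^{t+1}-x^t)\rangle\le\sum_{t=1}^T\Big(\frac{\|e^t\|^2}{2\eta}+\frac{D_{t+1}}2\Big).$$

Add these relations to (3.8), keep the term $D_{T+1}/2$, and bound it below by (3.7). This gives (3.4). $\square$

**Lemma 3.4.** *Suppose that the error bound holds for $\|z\|_H\le3\sqrt\Omega R/\eta$. Then $\bar z$ lies in this ball and $\operatorname{dist}_H(\bar z,Z^*)\le R/2$.*

*Proof.* Let $\bar\tau$ be the average of the $\tau^t$, and put $\tau_i'=\max\{\tau_i^*,\bar\tau_i/K_1\}$. Then $\tau'$ is admissible and $\bar\tau+\tau^*\le2K_1\tau'$. By (3.5) and the joint convexity of $\|v\|^2/s$,

$$\|\bar x-x^*\|_{1/\tau'}^2\le2R^2/\eta^2.$$

Hence $\|\bar x\|_{1/\tau'}\le2R/\eta$ and $\|\bar y\|\le3R$. Applying (3.4) with $\tau'$ and $T=k$, we get

$$\Psi(\bar x,v)-\Psi(u,\bar y)\le\frac{\|(u,v)-\bar z\|_H^2}{k\eta}+\frac{5R^2}{k\eta^2}.$$

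Since $\mathcal T$ is maximal monotone, there is $\hat z$ with $\kappa^{-1}H(\bar z-\hat z)\in\mathcal T(\hat z)$. For $(u,v)=\hat z$, the left side is at least $\kappa^{-1}\|\bar z-\hat z\|_H^2$. The choice of $k$ then yields $\|\bar z-\hat z\|_H\le R/4$.

Because $\|\bar z\|_H\le2\sqrt\Omega R/\eta+3R$, both $\bar z$ and $\hat z$ lie in the stated ball. The error bound gives $\operatorname{dist}_H(\hat z,Z^*)\le\|\bar z-\hat z\|_H$, which completes the proof. $\square$

**Theorem 3.1.** *Put $\mathcal L=\log(2N\kappa\omega_x\omega_y)$, and suppose $\varrho\ge C\sqrt{\omega_x\omega_y}\,\mathcal L^5$. For $\varepsilon\le1/2$, a deterministic algorithm reaches $\operatorname{dist}_H(z,Z^*)\le\varepsilon R$ on every instance of $\mathcal P(\kappa,\omega_x,\omega_y,\varrho)$ within*

$$k_{\rm tot}=O\Big(\kappa\sqrt{\min\{\omega_x,\omega_y\}}\;\mathcal L^{12}\log\frac1\varepsilon\Big)$$

*rounds. A randomized version succeeds with probability $1-\delta$ and accesses $A$ only through $\operatorname{poly}(\mathcal L)\log(k_{\rm tot}/\delta)$ products by $A$ and $A^T$ per round.*

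*Proof.* By exchanging the players, assume $\omega_y\le\omega_x$, and put $a=\sqrt{\omega_y}$. The steps $(\tau/a,\,a\sigma^0)$ are stable, and their metric $H'$ satisfies $a^{-1}H\preceq H'\preceq aH$. In this metric the error bound has constant $a\kappa$, and the initial distance is at most $R'=\sqrt aR$.

The dual part of $H'$ is known, and its primal part is known up to the factor $\omega_x$. A translation and a block rescaling therefore give (2.1), with $\omega_x\le\Omega\le2\omega_x$.

Run Algorithm 2.1 with constant $a\kappa$. After each epoch, restart from its output and halve $R'$. By Lemma 3.4, all points at which the error bound is used lie within $H'$-distance $6\sqrt\Omega R'/\eta$ of $z^0$, where $R'$ is the initial value. Their $H$-distance from $z^0$ is thus at most $6a\sqrt\Omega R/\eta\le\varrho R$.

After $\lceil\log_2(a/\varepsilon)\rceil$ epochs, the $H$-distance to $Z^*$ is at most $\varepsilon R$. Each epoch takes $O(a\kappa\mathcal L^{11})$ rounds. The last assertion follows from Lemma 3.2 and a union bound. $\square$

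## 4. Computational complexity

We now show that the factor $\sqrt\omega$ cannot be avoided.

**Theorem 4.1.** *Let $\omega,\varrho\ge1$, let $M\ge1$ be an integer, and let $\kappa\ge C\log^2(2\omega)$. There is a finite family of instances of $\mathcal P(\kappa,\omega,\omega,\varrho)$, of dimension at most $(\kappa\omega\varrho M)^C$, with the following properties.*

1. *All members have $g=0$ and the same $A,z^0,R,\tau^0,\sigma^0$.*
2. *Consider any randomized algorithm that makes at most $M$ proximal evaluations per block per round and uses $k$ rounds, where*
$$1\le k\le\frac{c\,\kappa\sqrt\omega}{\log^3(\kappa\omega\varrho M)}.$$
*On some member, its output $\hat z$ satisfies $\operatorname{dist}_H(\hat z,Z^*)\ge R/8$ with probability at least $9/10$.*

The construction has two parts. The first is a chain of $n$ hidden bits, of which a round can reveal only logarithmically many. Hiding directions in high dimension follows the tradition of [19, 20].

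The second part is a known system of redundant equations, which contains shortcuts across the chain for every possible bit string. The right step sizes switch on the right shortcuts, and the equations themselves carry no information about the bits. The idea that diagonal scaling of a redundant multilevel system acts as a powerful preconditioner is due to Griebel [21].

### 4.1. The instances

Let $n$ be the largest power of two such that

$$80\,\Theta\le\kappa,\qquad\text{where } L=1+\log_2n\ \text{ and }\ \Theta=8L^2n/\sqrt\omega.$$

The assumption on $\kappa$ ensures $n\ge4\sqrt\omega$. Maximality gives $n\ge c\kappa\sqrt\omega/\log^2(\kappa\omega)$. Put

$$R_1=\sqrt{8nL},\qquad\zeta=\frac1{18\Theta},\qquad F=11n\Theta\varrho R_1.$$

Let $D=2^w$ be the least power of two with $D\ge80n^2MF^2/\zeta^2$. Then $w=O(\log(\kappa\omega\varrho M))$.

Index the coordinates of $\mathbb R^D$ by $j\in\{0,1\}^w$. Let $i(t)\in\{1,\dots,w\}$ be congruent to $t$ modulo $w$. For $a\in\{0,1\}$, define the signs $\chi_t^a(j)=(-1)^{a\,j_{i(t)}}$.

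Let $J=[l,r]$ range over the dyadic subintervals of $[0,n]$, of lengths $|J|=1,2,4,\dots,n$. If $|J|\ge2$, its left and right halves are $J'$ and $J''$.

**Primal variables.** These are $p_t(j)$ for $1\le t\le n$, and $d_{J,\alpha}(j)$ for $\alpha=\pm1$. Each is a scalar block. The vector $p_0=D^{-1/2}(1,\dots,1)$ is a constant.

**Rows.** The affine map $x\mapsto Ax-q$ has the following components, for all $j$, $J$, $t$, $a\in\{0,1\}$ and $\alpha,\beta=\pm1$:

- (R1) the scalars $d_{J,\alpha}(j)-p_r(j)+\alpha p_l(j)$;
- (R2) the scalars $d_{J,\alpha\beta}(j)-\beta d_{J',\alpha}(j)-d_{J'',\beta}(j)$, for $|J|\ge2$;
- (R3) the vectors $\big(d_{[t-1,t],\,\chi_t^a(j)}(j)\big)_j\in\mathbb R^D$, called the *gates* $(t,a)$.

If the rows (R1) vanish, then so do the rows (R2). The constant $q$ comes from $p_0$ and appears only in (R1).

**Hidden bits.** For $b\in\{0,1\}^n$, define

$$\chi_J=\prod_{t=l+1}^r\chi_t^{b_t},\qquad p_t^*=\chi_t^{b_t}\,p_{t-1}^*,\quad p_0^*=p_0,\qquad u_t=\sqrt2\,p_t^*\,\mathbf 1_{\{j_{i(t)}=1\}},$$

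with coordinatewise products. Each $p_t^*$ is one of the $D$ orthonormal Walsh vectors, and $\|u_t\|=1$. We call the following *true*, and all other $d$-variables, rows (R2) and gates *false*:

- the variable $d_{J,\alpha}(j)$ with $\alpha=\chi_J(j)$;
- the row (R2) with $\alpha=\chi_{J'}(j)$ and $\beta=\chi_{J''}(j)$;
- the gate $(t,b_t)$.

True rows (R2) and true gates involve only true variables.

**The problem.** The instance is

$$\min_x\max_{y\in Y_b}\ y^T(Ax-q).\tag{4.1}$$

The dual variables of (R1) and (R2) are free scalar blocks. Each gate is one dual block. The dual set of a true gate is the ball $\{\|v\|\le F\}$. That of the false gate at time $t$ is

$$\{v:\ \|v\|\le F,\ |\langle u_t,v\rangle|\le\zeta\}.$$

Thus (4.1) minimizes a sum of $2n$ norms under linear equations. Its dimension is at most $15nD$.

Let $x^*$ consist of the $p_t^*$ and the $d$-variables determined by (R1). Its true variables vanish. Viewing $u_t$ as a vector in the dual block of the false gate at time $t$, we have

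$$Ax^*-q=\sqrt2\sum_{t=1}^nu_t.\tag{4.2}$$

**Hidden steps.** Let $\nu_t$ be the largest power of two dividing $t$. Put $\vartheta_J=\min\{n^2/|J|,\ \omega|J|\}$. Assign weights $\lambda$ to the variables and $\mu$ to the rows as follows, where a gate at time $t$ has $J=[t-1,t]$.

| Object | Weight |
|---|---|
| $p_t(j)$ | $\nu_t$ |
| True variable, true row (R2) or true gate on $J$ | $\vartheta_J$ |
| Any other $d$-variable, row or gate on $J$ | $\lvert J\rvert$ |

Set $\tau=1/(8\lambda)$ and $\sigma=\mu/8$. Since $|J|\le\vartheta_J\le\omega|J|$, these steps lie in ranges of ratio $\omega$ that do not depend on $b$. Take $z^0=0$ and $R=\sqrt8R_1$.

### 4.2. The hidden steps are good

Put $\tilde A=\operatorname{diag}(\mu)^{1/2}A\operatorname{diag}(\lambda)^{-1/2}$. Let $\Pi$ be the orthogonal projector onto the span of $u_1,\dots,u_n$, and put $\tilde A_0=(I-\Pi)\tilde A$.

**Lemma 4.1.** *We have $\|\tilde A\|\le8$, and $\|v\|\le\Theta\|\tilde A_0v\|$ for all $v$.*

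*Proof.* The entries of $\tilde A$ have modulus at most $1$. The only exceptions are the entries of the two halves in (R2), which have modulus at most $\sqrt2$. So all absolute row sums are below $4$.

A $d$-variable occurs in one row (R1), in at most two rows (R2) of its own interval, in at most two rows (R2) of its parent, and in at most two gates. Its column sum is below $8$. The column sum of $p_t(j)$ is at most $4\sum_{m\ge0}2^{-m/2}<14$. Hence $\|\tilde A\|\le\sqrt{56}<8$.

For the second claim, let $x=(p,d)=\operatorname{diag}(\lambda)^{-1/2}v$. Since only the linear part $A$ is involved, set $p_0=0$.

Let $E$ be the weighted Euclidean norm of $Ax$ over the rows (R1), the true rows (R2) and the true gates. Use the weight $|J|$ for (R1) and $n^2/|J|$ for the others. The projector $\Pi$ does not affect these rows. Since $\vartheta_J\ge\omega/|J|$ and $\omega\le n^2$,

$$E\le(n/\sqrt\omega)\|\tilde A_0v\|.$$

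It therefore suffices to prove $\|v\|\le8L^2E$. Let $d_J^+$ and $d_J^-$ be the vectors of true and false variables on $J$.

*True variables.* Put $a_m^2=\sum_{|J|=2^m}(n^2/|J|)\|d_J^+\|^2$. Let $E_m$ be the part of $E$ coming from the true rows (R2) of length $2^m$ if $m\ge1$, and from the true gates if $m=0$. Then $a_0=E_0$. The inequality $(s+s')^2\le2s^2+2s'^2$ and (R2) give $a_m\le a_{m-1}+E_m$. Hence

$$a_m\le\sqrt L\,E,\qquad\sum_J\vartheta_J\|d_J^+\|^2\le L^2E^2.$$

*The variables $p_t$.* Put $\Delta_J=\|p_r-\chi_Jp_l\|$. By (R1) and $|J|\le n^2/|J|$,

$$\sum_J|J|\Delta_J^2\le\sum_m(a_m+E)^2\le4L^2E^2.$$

The binary expansion of $t$ splits $[0,t]$ into a family $\mathcal J_t$ of at most $L$ dyadic intervals. Since $p_0=0$, we get $\|p_t\|^2\le L\sum_{J\in\mathcal J_t}\Delta_J^2$.

If $J=[l,r]\in\mathcal J_t$, then $r\le t<r+|J|$ and $\nu_t\le|J|$. For each power of two not exceeding $|J|$, the times $t$ in this range with that value of $\nu_t$ contribute at most $|J|$ to $\sum\nu_t$. So $\sum_{t:J\in\mathcal J_t}\nu_t\le L|J|$, and

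$$\sum_t\nu_t\|p_t\|^2\le L^2\sum_J|J|\Delta_J^2\le4L^4E^2.$$

*False variables.* The intervals with endpoint $t$ have total length at most $4\nu_t$. By (R1),

$$\Big(\sum_J|J|\,\|d_J^-\|^2\Big)^{1/2}\le\Big(8\sum_t\nu_t\|p_t\|^2\Big)^{1/2}+E\le7L^2E.$$

Adding the three estimates gives $\|v\|^2\le54L^4E^2$. $\square$

**Lemma 4.2.** *For every $b$, problem (4.1) with the steps $(\tau,\sigma)$ belongs to $\mathcal P(\kappa,\omega,\omega,\varrho)$. Its only primal solution is $x^*$.*

*Proof.* Stability follows from Lemma 4.1. We work in the scaled variables $\lambda^{1/2}x$ and $\mu^{-1/2}y$, keeping the same names. The matrix becomes $\tilde A$ and $H$ becomes $8I$. False gates have weight one, so the $u_t$ and (4.2) are unchanged. It suffices to show that $\operatorname{dist}(0,Z^*)\le R_1$ and that the Euclidean error bound holds with constant $10\Theta$ on the ball of radius $\varrho R_1$.

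All gate weights are at most $n^2$. Hence the constraints $\|v\|\le F$ are inactive whenever the scaled dual variable satisfies $\|y\|\le10\Theta\varrho R_1$.

*A nearby dual solution.* Given $\|y\|\le\varrho R_1$, put

$$y''=(I-\Pi)y+\zeta\sum_tu_t,\qquad y'=y''-e,$$

where $e$ is the least-norm solution of $\tilde A_0^Te=\tilde A^Ty''$. By Lemma 4.1, $e$ exists, $\Pi e=0$, and $\|e\|\le\Theta\|\tilde A^Ty''\|$. Consequently,

$$\tilde A^Ty'=0,\qquad\langle u_t,y'\rangle=\zeta,\qquad\|y'\|\le9\Theta\|y''\|\le9\Theta\|y\|+\sqrt n/2\le10\Theta\varrho R_1.$$

So $y'$ is feasible, and by (4.2) the pair $(x^*,y')$ is a saddle point.

Taking $y=0$ gives a dual solution $y^*$ with $\|y^*\|\le\sqrt n/2$. Also

$$\|x^*\|^2=\sum_t\nu_t+4\sum_J|J|\le5nL.$$

Thus $\operatorname{dist}(0,Z^*)\le R_1$.

*The error bound.* Let $(\rho_x,\rho_y)\in\mathcal T(x,y)$ with $\|y\|\le\varrho R_1$. Only the slab constraints can be active. By (4.2),

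$$\rho_x=\tilde A^Ty,\qquad\rho_y=-\tilde A(x-x^*)+\sum_t(\gamma_t-\sqrt2)u_t,$$

where $\gamma_t\le0$ unless $\langle u_t,y\rangle=\zeta$. Applying $I-\Pi$ and Lemma 4.1 gives

$$\|x-x^*\|\le\Theta\|\rho_y\|.\tag{4.3}$$

Applying $\Pi$ then gives $\big(\sum_t(\gamma_t-\sqrt2)^2\big)^{1/2}\le9\Theta\|\rho_y\|$.

If $\langle u_t,y\rangle\ne\zeta$, then $|\gamma_t-\sqrt2|\ge\sqrt2$, whereas $|\zeta-\langle u_t,y\rangle|\le2\zeta$. Hence

$$\|y''-y\|\le\sqrt2\,\zeta\cdot9\Theta\|\rho_y\|\le\|\rho_y\|,$$

and so

$$\|y'-y\|\le\|y''-y\|+\Theta\big(\|\rho_x\|+8\|y''-y\|\big)\le\Theta\|\rho_x\|+9\Theta\|\rho_y\|.$$

Together with (4.3), this yields $\operatorname{dist}((x,y),Z^*)\le10\Theta\|\rho\|$. In the metric $H$ the constant is $80\Theta\le\kappa$.

Finally, if $x$ is a primal solution, then $(x,y^*)$ is a saddle point, and (4.3) gives $x=x^*$. $\square$

### 4.3. No algorithm finds them quickly

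*Proof of Theorem 4.1.* By the bounds on $n$ and $w$, we may assume $k\le n/(4w)$. Fix the random choices of the algorithm and draw $b$ uniformly.

Only the proximal maps of the gates depend on $b$. They are projections, whatever step is used. Those at time $t$ depend only on $b_1,\dots,b_t$.

Any $w$ consecutive bits act on all $w$ positions of $j$. Therefore, conditionally on $b_1,\dots,b_s$ with $s\le t-w$, the vector $p_t^*$ is uniform among the $D$ Walsh vectors. For any $v$ determined by these bits,

$$\mathbb E\langle p_t^*,v\rangle^2=\|v\|^2/D,\qquad\mathbb E\langle u_t,v\rangle^2\le2\|v\|^2/D.\tag{4.4}$$

Consider a simulated run. In round $r$, gates with $t\le rw$ are answered correctly. Gates with $t>rw$ are answered by projecting onto the ball of radius $F$. By induction, the queries of round $r$ depend only on $b_1,\dots,b_{(r-1)w}$, and the output depends only on $b_1,\dots,b_{kw}$.

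Let $v$ be a simulated answer in round $r$ at a gate with $t>rw$. It is also the correct answer if $|\langle u_t,v\rangle|\le\zeta$. By (4.4) and Markov's inequality, this condition fails with probability at most $2F^2/(D\zeta^2)$. There are at most $2nMk\le2n^2M$ gate queries. So the simulated and actual runs coincide with probability at least

$$1-\frac{4n^2MF^2}{D\zeta^2}\ge\frac{19}{20}.$$

Let $\hat p_t$ be the $p_t$-component of the simulated output. For $t>n/2\ge(k+1)w$, (4.4) shows that

$$\langle\hat p_t,p_t^*\rangle^2\le\tfrac12\|\hat p_t\|^2$$

except with probability at most $2/D$. This inequality implies $\|\hat p_t-p_t^*\|^2\ge1/2$. It holds for all $t>n/2$ with probability at least $1-n/D\ge19/20$.

We have $\sum_{t>n/2}\nu_t=n+(n/4)(L-2)\ge nL/4$. By Lemma 4.2, with probability at least $9/10$ the actual output satisfies

$$\operatorname{dist}_H(\hat z,Z^*)^2\ge8\sum_{t>n/2}\nu_t\|\hat p_t-p_t^*\|^2\ge nL=R^2/64.$$

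Averaging over the random choices of the algorithm gives a single $b$ with the same bound. $\square$

The weights $\nu_t$ in the last display do not depend on $b$. The failure is therefore visible in a norm known to the algorithm.

**Corollary 4.1.** *For large $\omega$ there is a family of instances of dimension $\omega^{O(1)}$ with the following properties. With the hidden block steps, the parallel iteration of [1] reaches accuracy $\varepsilon R$ in $O(\log^4\omega\,\log(1/\varepsilon))$ iterations. Any algorithm that reaches accuracy $R/10$ with probability $1/2$ on every member needs at least $c\sqrt\omega/\log\omega$ rounds.*

*Proof.* Take $\kappa=C\log^2(2\omega)$, $\varrho=4$ and $M=1$ in Theorem 4.1, and use Remark 2.1. $\square$

**Corollary 4.2.** *Let $\omega=\min\{\omega_x,\omega_y\}$, $\kappa\ge C\log^2(2\omega)$, $X=\kappa\omega_x\omega_y$ and $\varrho=X^2$. Consider the instances of $\mathcal P(\kappa,\omega_x,\omega_y,\varrho)$ of dimension at most $X^{C_1}$, for a suitable absolute constant $C_1$. The least number of rounds in which a randomized algorithm can guarantee accuracy $R/10$ with probability $1/2$ lies between*

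$$\Big\lfloor\frac{c\,\kappa\sqrt\omega}{\log^3X}\Big\rfloor\qquad\text{and}\qquad C\kappa\sqrt\omega\,\log^{12}X.$$

*Proof.* The class contains $\mathcal P(\kappa,\omega,\omega,\varrho)$, so Theorem 4.1 gives the lower bound and fixes $C_1$. Since $\kappa$ exceeds a large constant, $\varrho=X^2$ satisfies the hypothesis of Theorem 3.1. That theorem gives the upper bound. $\square$

## 5. Conclusions

Under an error bound, the worst-case price of not knowing the block step sizes is the square root of the smaller of the primal and dual ranges, up to logarithmic factors. If one player's steps are known, the other player's can be learned at logarithmic cost. If neither is known, no rule can keep pace with the tuned method, even with full knowledge of $A$ and polynomially many processors. The obstruction in Theorem 4.1 is not the unknown operator norm. It is that good steps can encode information about the solution that is expensive to obtain in any other way.

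Several questions remain open. The hard instances use vector blocks, so they do not settle linear programming with scalar blocks and matrix-vector access to $A$. The upper bound takes $\kappa$ and $R$ as inputs and needs the error bound on a large ball. Its logarithmic factors have not been optimized, and the method has not been tested numerically.

## References

[1] X. Zhang, *Adaptive parallel primal-dual method for saddle point problems*, Numer. Math. Theor. Meth. Appl., 11 (2018), pp. 187–210.

[2] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

[3] T. Pock and A. Chambolle, *Diagonal preconditioning for first order primal-dual algorithms in convex optimization*, ICCV, 2011, pp. 1762–1769.

[4] T. Goldstein, M. Li and X. Yuan, *Adaptive primal-dual splitting methods for statistical learning and image processing*, NIPS, 2015.

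[5] Y. Malitsky and T. Pock, *A first-order primal-dual algorithm with linesearch*, SIAM J. Optim., 28 (2018), pp. 411–432.

[6] G. Lan and T. Li, *Auto-conditioned primal-dual hybrid gradient method and alternating direction method of multipliers*, arXiv:2410.01979.

[7] D. Applegate, O. Hinder, H. Lu and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, arXiv:2105.12715.

[8] A. Ene, H. L. Nguyen and A. Vladu, *Adaptive gradient methods for constrained convex optimization and variational inequalities*, arXiv:2007.08840.

[9] F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey, *Searching for optimal per-coordinate step-sizes with multidimensional backtracking*, arXiv:2306.02527.

[10] W. Gao, Y.-C. Chu, Y. Ye and M. Udell, *Gradient methods with online scaling*, arXiv:2411.01803.

[11] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, arXiv:1808.02901.

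[12] J. Zhang, M. Hong and S. Zhang, *On lower iteration complexity bounds for the saddle point problems*, arXiv:1912.07481.

[13] Y. Suzuki and S. Ono, *Learning variable metrics for convergent proximal splitting algorithms*, arXiv:2610.22204.

[14] Y. Nesterov, *Primal-dual subgradient methods for convex problems*, Math. Program., 120 (2009), pp. 221–259.

[15] A. Rakhlin and K. Sridharan, *Optimization, learning, and games with predictable sequences*, NIPS, 2013.

[16] F. Bach, R. Jenatton, J. Mairal and G. Obozinski, *Optimization with sparsity-inducing penalties*, Found. Trends Mach. Learn., 4 (2012), pp. 1–106.

[17] A. Jambulapati, J. Li and K. Tian, *Robust sub-Gaussian principal component analysis and width-independent Schatten packing*, NeurIPS, 2020.

[18] H. Avron and S. Toledo, *Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix*, J. ACM, 58 (2011), Article 8.

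[19] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

[20] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NIPS, 2016.

[21] M. Griebel, *Multilevel algorithms considered as iterative methods on semidefinite systems*, SIAM J. Sci. Comput., 15 (1994), pp. 547–565.
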